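# Convergence of empirical measures with limited independence: kernel domination and a sharp threshold for VC classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vapnik–Chervonenkis (VC) theorem bounds the uniform deviation of an empirical measure over a class of dimension $v$ by $C\sqrt{v/n}$, provided the samples are independent. We determine how much independence is needed. The rate $n^{-1/2}$ holds for all classes of dimension $v$ and all $k$-wise independent samples if and only if $k\ge 2v+2$, and $k=4v$ recovers the full bound.

Our starting point is an idea of Zhang, Cheng and Reeves, who dominate a smoothed transport distance by a kernel maximum mean discrepancy (MMD), so that only pairs of samples matter. We extend this idea to polynomials of higher degree and prove that it has a converse. In particular, a class converges at rate $n^{-1/2}$ for all pairwise independent samples exactly when an MMD dominates it, and the best kernel gives the exact constant. We also find the worst-case pairwise rates for distribution functions and halfspaces.

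## 1 Introduction

Let $X_1,\dots,X_n$ have common law $P$ and empirical measure $P_n$. Many guarantees in statistics, learning theory and computational geometry reduce to a bound on the uniform deviation
$$\|P_n-P\|_{\mathcal F}:=\sup_{f\in\mathcal F}|P_nf-Pf|.$$
For an iid sample and a class of sets of VC dimension $v$, the basic bound is
$$\mathbb E\|P_n-P\|_{\mathcal F}\le C\sqrt{v/n}\tag{1}$$
(Vapnik and Chervonenkis, 1971; Dudley, 1978; Haussler, 1995).

Samples generated by hash functions or short random seeds are often only *$k$-wise independent*, meaning that any $k$ of them are independent. The symmetrization argument behind (1) then fails, because exchanging sample points with independent copies changes the joint law. The usual substitute is a union bound, whose cost grows with the cardinality of the class. To our knowledge, it was not known whether any $k$ depending only on $v$ is enough for (1).

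Zhang, Cheng and Reeves (2021) handle dependent samples without symmetrization. They bound Gaussian-smoothed optimal transport by an MMD whose kernel is designed for that distance. The squared MMD is quadratic in $P_n$, so its mean depends only on pairs. We carry this method over to general function classes and to degree $k$. We then show that it loses nothing asymptotically, which turns it into a tool for lower bounds as well.

The rest of this section states the main results and compares them with earlier work. Section 2 collects notation and known facts. Section 3 develops the domination bounds and their converses, and Section 4 derives convergence rates. Proofs are given in the appendices.

### 1.1 Overview of Main Results

Let $R_{n,k}=R_{n,k}(\mathcal F,P)$ be the supremum of $\mathbb E\|P_n-P\|_{\mathcal F}$ over all $k$-wise independent samples of size $n$ with marginal $P$.

**Theorem 1.** *Let $v\ge1$.*

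*(a) There is a universal constant $C$ such that, for every class of VC dimension at most $v$, every even $k\ge2v+2$ and every $k$-wise independent sample,*
$$\left(\mathbb E\|P_n-P\|_{\mathcal F}^k\right)^{1/k}\le \frac{Ck}{k-2v}\sqrt{\frac kn}.$$

*(b) There are a class of VC dimension $v$ and a law $P$ for which $\sqrt n\,R_{n,2v+1}\to\infty$.*

Taking $k=4v$ gives (1). Taking $k\ge 4v$ of order $v+\log(1/\delta)$ gives the usual bound $C\sqrt{(v+\log(1/\delta))/n}$ with probability $1-\delta$. Thus $\epsilon$-approximations of size $O(v/\epsilon^2)$ need only $4v$-wise independence, whatever the accuracy and the size of the domain.

For pairwise independence we treat arbitrary classes. Theorem 4 identifies $\lim_n\sqrt n\,R_{n,2}$ with the constant of the best dominating kernel. Theorem 6 shows that the worst-case mean of the Kolmogorov–Smirnov statistic is asymptotic to $(\log n)/(2\pi\sqrt n)$, and that halfspaces in $\mathbb R^d$ have rate $n^{-1/(d+1)}$ for $d\ge2$. Theorem 7 gives a kernel formula, valid for every $n$, when small pairwise correlations are allowed.

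### 1.2 Comparison with Previous Work

For even $k$, moment inequalities (Bellare and Rompel, 1994; Schmidt, Siegel and Srinivasan, 1995) and a union bound give $R_{n,k}\le C|\mathcal F|^{1/k}\sqrt{k/n}$. Bounds of this kind underlie the geometric constructions of Goodrich and Ramos (1997). On a domain with $N$ points, $|\mathcal F|$ can be of order $N^v$, so the extra factor is bounded only when $k$ is of order $v\log N$. Theorem 1 removes the dependence on $N$.

Chaining with $k$-th moments is classical (Pisier, 1983). Andrews and Pollard (1994) apply it to dependent samples under a bracketing assumption. VC classes have no uniform bound on their bracketing numbers, and Lemma 5 replaces that assumption.

The closest sharp result concerns random walks. Four-wise independent steps give expected maximum $O(\sqrt n)$ (Braverman et al., 2017), while three-wise independent steps can give order $\sqrt n\log n$ (Narayanan, 2022). This is the partial-sum analogue of the case $v=1$.

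Under pairwise independence the strong law holds (Etemadi, 1981), but the central limit theorem can fail (Janson, 1988). Finite bracketing numbers upgrade a law of large numbers to a uniform one (Blum, 1955; DeHardt, 1971). Van Handel (2013) proved a converse for classes that are Glivenko–Cantelli under every law. The converse in Theorem 7 concerns a single law.

Several of our tools are borrowed. The duality between limited independence and polynomials is used by Bazzi (2009) and by Benjamini, Gurel-Gurevich and Peled (2012). The constant in Theorem 4 is a 2-summing norm (Pietsch, 1967). Its trace formula parallels those for factorization norms, which have been computed for intervals and boxes (Mathias, 1993; Matoušek, Nikolov and Talwar, 2020). We also use ridgelets (Candès, 1999) and the entrywise inversion trick of Krivine (1979).

## 2 Preliminaries

Throughout, $(\mathcal X,P)$ is a standard Borel probability space and $\mathcal F\subset L^2(P)$ is countable. Sets are identified with their indicators. Geometric classes are restricted to rational parameters, which does not change the supremum.

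Write $\bar f=f-Pf$, and let $L_0^2$ be the space of centered functions in $L^2(P)$. For $\xi\in L^2(P)$, put $\|\xi\|_{\mathcal F}=\sup_f|\langle\xi,\bar f\rangle|$. A family $(e_u)$ is *Bessel* if $\|\sum c_ue_u\|^2\le\sum c_u^2$ for all coefficients, or equivalently if $\sum e_u\otimes e_u\preceq I$. Averaging over leave-one-out samples shows that $R_{n,k}$ is nonincreasing in $n$.

**Kernel MMD.** We describe a kernel by a positive trace-class operator $K=\sum_i\lambda_ie_i\otimes e_i$ on $L_0^2$, with $(e_i)$ orthonormal. Its feature map is $\psi=(\sqrt{\lambda_i}e_i)_i$, and its MMD is $\gamma_K(P_n,P)=\|P_n\psi\|$. Its unit ball is
$$\mathcal B_K=\{\langle w,\psi\rangle:\|w\|\le1\}=\{g\in L_0^2:g\otimes g\preceq K\}.$$
We say that $K$ *dominates* $\mathcal F$ if $\bar f\in\mathcal B_K$ for all $f\in\mathcal F$. For a pairwise independent sample, domination gives
$$\mathbb E\|P_n-P\|_{\mathcal F}^2\le\mathbb E\gamma_K^2(P_n,P)=\operatorname{tr}K/n.\tag{2}$$

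Any sequence $K_J$ with bounded traces has a subsequence converging in the weak operator topology to some $K$. Along it, $\operatorname{tr}K\le\liminf\operatorname{tr}K_J$, and weak limits of elements of $\mathcal B_{K_J}$ lie in $\mathcal B_K$.

**VC classes.** A class of dimension at most $v$ has at most $(eM/v)^v$ traces on $M\ge v$ points (Sauer, 1972). For $\delta\le1$, any subfamily whose members satisfy $P(A\triangle B)>\delta$ pairwise has size at most $e(v+1)(2e/\delta)^v$ (Haussler, 1995).

**Moments of averages.** For $|g|\le1$ and an iid sample, Bernstein's inequality gives
$$\|(P_n-P)g\|_{L^k}\le C\left(\sqrt{kPg^2/n}+k/n\right).\tag{3}$$
For even $k$, the left side is the same for every $k$-wise independent sample.

**Cuttings.** Given finitely many weighted hyperplanes in $\mathbb R^d$ and $r\ge1$, the space can be covered by $C_dr^d$ convex polyhedra such that the interior of each meets at most a fraction $1/r$ of the total weight (Chazelle and Friedman, 1990; Matoušek, 1991).

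## 3 Upper Bounds on the Uniform Deviation

### 3.1 General Bound via Polynomials

A polynomial of degree $k$ in $P_n$ has the same mean for all $k$-wise independent samples. Any such polynomial that dominates the deviation therefore bounds $R_{n,k}$. The best of these bounds is asymptotically exact.

**Theorem 2.** *Let $\mathcal X$ and $\mathcal F$ be finite, let $k\ge2$, and let $G$ be a standard Gaussian vector in $L_0^2$. Then*
$$\lim_{n\to\infty}\sqrt n\,R_{n,k}=\min\left\{\mathbb Eq(G):\ \deg q\le k,\ \ q\ge\|\cdot\|_{\mathcal F}\text{ on }L_0^2\right\}.$$

On a general space, this reduces lower bounds to matching finitely many Gaussian moments.

**Corollary 3.** *Let $(e_u)$ be a finite Bessel family. Suppose that $(Y_u)$ has the mixed moments of a standard Gaussian vector up to total degree $k\ge2$. Then*
$$\liminf_{n\to\infty}\sqrt n\,R_{n,k}\ge\mathbb E\Big\|\sum_uY_ue_u\Big\|_{\mathcal F}.$$

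### 3.2 The Optimal Kernel

Define
$$\kappa=\inf\{\sqrt{\operatorname{tr}K}:K\text{ dominates }\mathcal F\},$$
with $\kappa=\infty$ if no kernel dominates $\mathcal F$. For a finitely supported probability $\mu$ on $\mathcal F$, let $\Sigma_\mu=\int\bar f\otimes\bar f\,d\mu(f)$.

**Theorem 4.** *For $k\in\{2,3\}$,*
$$\sup_n\sqrt n\,R_{n,k}=\lim_{n\to\infty}\sqrt n\,R_{n,k}=\kappa=\sup_\mu\operatorname{tr}\Sigma_\mu^{1/2}.$$

Hence every bound of the form $C/\sqrt n$ that holds for all pairwise independent samples can be obtained from (2), with the same constant. A third order of independence does not improve it.

## 4 Convergence Rate

### 4.1 Finite VC Dimension

Let $\mathcal N_j\subset\mathcal F$ be a maximal family with pairwise distances $P(A\triangle B)>2^{-j}$. Assign to each $A\in\mathcal N_j$ a parent $A'\in\mathcal N_{j-1}$ with $P(A\triangle A')\le2^{1-j}$, taking $A'=\emptyset$ when $j=0$. Define the feature map
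$$\psi_j=(1_A-1_{A'})_{A\in\mathcal N_j}.$$
Fix levels $J_0<J$. For $j\le J$ let $\mathcal S_j=\{A\triangle A':A\in\mathcal N_j\}$. Let $\mathcal S_{J+1}$ consist of all sets $A\triangle B$ with $A,B\in\mathcal F$ and $P(A\triangle B)\le2^{-J}$. Following the chain of parents gives
$$\|P_n-P\|_{\mathcal F}\le\sum_{j=0}^{J_0}\|(P_n-P)\psi_j\|_{\ell^k}+\sum_{j=J_0+1}^{J+1}\Big(2^{1-j}+\sup_{S\in\mathcal S_j}P_n(S)\Big).\tag{4}$$

Each term of the first sum is an MMD with $\ell^k$ in place of $\ell^2$. For even $k$, its $k$-th power is a polynomial of degree $k$. The second sum involves a possibly infinite family of small sets. We dominate it by a different polynomial, which counts the $k$-tuples of samples lying in a common set.

**Lemma 5.** *For a countable family $\mathcal S$, let $\pi(\mathcal S)=P^{\otimes k}\big(\bigcup_{S\in\mathcal S}S^k\big)$. Every $k$-wise independent sample satisfies*
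$$\Big\|\sup_{S\in\mathcal S}P_n(S)\Big\|_{L^k}\le\frac kn+\pi(\mathcal S)^{1/k}.$$
*If $\mathcal F$ has dimension at most $v\le k$, then $\pi(\mathcal S_{J+1})^{1/k}\le C\,2^{-J(1-2v/k)}$.*

Theorem 1(a) follows from (3), (4) and Lemma 5.

**Phase transition in the order of independence.** Level $j$ of the first sum contributes at most a multiple of $2^{j(v/k-1/2)}n^{-1/2}$. At $k=2v$ this bound no longer decays in $j$. The first example shows that the contributions really can accumulate.

**Example 1.** Let $P$ be uniform on $[0,1]^{v-1}\times[-1,v+1]$. For $\theta\in\mathbb R^v$, put
$$\ell_\theta(x)=\theta_0+\sum_{i=1}^{v-1}\theta_ix_i,\qquad A_\theta=\{(x,y):y\le\ell_\theta(x)\}.$$
These are the subgraphs of a $v$-dimensional space of functions, and they have VC dimension $v$ (Wenocur and Dudley, 1981). We prove Theorem 1(b) for this class.

With still less independence, there is no distribution-free convergence at all.

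**Example 2.** Let $P$ be uniform on $\mathbb F_p^2$ for a large prime $p$, and let $\mathcal F$ consist of the graphs of polynomials of degree less than $v$. Any $v$ points of a graph determine it, so the VC dimension is at most $v$.

Draw the first coordinates of the sample independently. If they are distinct, obtain the second coordinates from one uniformly random polynomial, as in Joffe (1974). Otherwise draw the second coordinates independently. This sample is $v$-wise independent. With probability at least $1-n^2/p$, it lies in a member of $\mathcal F$ of measure $1/p$. Thus $R_{n,v}\to1$ as $p\to\infty$, for every $n$.

### 4.2 Pairwise Independent Samples

When $\kappa=\infty$, one can dominate a discretized class and balance the two errors. This gives the correct rate for two classical statistics.

**Theorem 6.** *(a) Let $\mathcal F$ be the orthants $(-\infty,t]$ in $\mathbb R^d$. Then*
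$$(1-o(1))\left(\frac{\log n}{\pi d(d+1)}\right)^d\le\sqrt n\,R_{n,2}\le\left(\frac{\log n}{2\pi}+C_d\right)^d.$$

*(b) Let $\mathcal F$ be the halfspaces in $\mathbb R^d$, with $d\ge2$. Then*
$$c_d\,n^{-1/(d+1)}\le R_{n,2}\le C_d\,n^{-1/(d+1)}.$$

*The upper bounds hold for every $P$, and the lower bounds hold for $P$ uniform on a cube.*

For $d=1$, the two constants in (a) agree. Part (b) shows that pairwise independence brings a curse of dimensionality to a class whose iid rate is $\sqrt{d/n}$.

### 4.3 Dependent Samples

Let $\rho(X,X')$ denote maximal correlation, the supremum of the correlations between square-integrable functions of $X$ and of $X'$. Let $\overline R_n$ be the supremum of $\mathbb E\|P_n-P\|_{\mathcal F}$ over samples with marginal $P$ such that $\sum_{j\ne i}\rho(X_i,X_j)\le1$ for every $i$.

We now allow domination up to an integrable error. Define
$$B_n=\inf\left\{P\phi+\sqrt{\operatorname{tr}K/n}\right\},$$
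where the infimum is over $\phi\in L^1(P)$ and kernels $K$ such that each $g\in\{\pm\bar f:f\in\mathcal F\}$ satisfies $g\le\phi+r$ almost everywhere for some $r\in\mathcal B_K$.

**Theorem 7.** *For every $n$,*
$$\tfrac12B_n\le\overline R_n\le\sqrt2\,B_n.$$
*Moreover, $\overline R_n\to0$ if and only if, for every $\epsilon>0$, the functions $\bar f$ are covered by finitely many brackets $\{g:l\le g\le u\text{ a.e.}\}$ with $P(u-l)\le\epsilon$.*

In this model, therefore, the sufficient condition of Blum and DeHardt is also necessary.

## 5 Conclusion and Discussion

Under limited independence, domination by a polynomial describes the worst-case behavior of the empirical measure. For pairs, the optimal polynomial comes from a kernel. For VC classes, the parametric rate needs exactly $(2v+2)$-wise independence.

Three questions remain open. First, we have not found the smallest $k$ that gives distribution-free convergence at *some* rate. Our results place it between $v+1$ and $2v+2$. Second, Theorem 1(b) does not quantify the divergence at $k=2v+1$. Third, Theorem 6(a) leaves the leading constant undetermined for $d\ge2$.

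## A Upper Bounds on the Uniform Deviation

### A.1 Proof of Theorem 2

Discard points of probability zero. Let $W=\sqrt n\,(dP_n/dP-1)$, so that $\|W\|_{\mathcal F}=\sqrt n\,\|P_n-P\|_{\mathcal F}$. The possible values of $W$ form a finite set $\Lambda_n\subset L_0^2$, and these sets become dense as $n\to\infty$. Let $W_n$ denote $W$ for an iid sample. All moments of $W_n$ converge to those of $G$.

For a $k$-wise independent sample, $W$ has the moments of $W_n$ up to degree $k$. Hence $\limsup\sqrt nR_{n,k}\le\mathbb Eq(G)$ for every admissible $q$.

Conversely, take any law on $\Lambda_n$ with these moments, and list the corresponding $n\ge k$ points in uniformly random order. The probability that $k$ given positions take given values is the mean of a polynomial of degree $k$ in the counts. It therefore equals its iid value, and the sample is $k$-wise independent.

Thus $\sqrt nR_{n,k}$ is the value of a feasible finite linear program. By duality, there is a polynomial $q_n$ of degree at most $k$ with
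$$q_n\ge\|\cdot\|_{\mathcal F}\text{ on }\Lambda_n,\qquad\mathbb Eq_n(W_n)=\sqrt nR_{n,k}.$$
These means are bounded, since some quadratic polynomial is admissible.

The coefficients of $q_n$ are also bounded. Otherwise a normalized subsequence would converge to a nonzero polynomial $q\ge0$ with $\mathbb Eq(G)=0$, which is impossible. A subsequence of $q_n$ therefore converges to an admissible $q$ with $\mathbb Eq(G)=\liminf\sqrt nR_{n,k}$. ∎

### A.2 Proof of Corollary 3

Fix a finite subclass $\mathcal F_0$ and a finite partition of $\mathcal X$. Let $\Pi$ be the projection onto centered functions that are constant on cells.

A $k$-wise independent sample of cells lifts to one in $\mathcal X$ by drawing each point independently from $P$ conditioned on its cell. By Jensen's inequality, the expected deviation of the lift is at least that of the cell-averaged class. Theorem 2 then gives a polynomial $q\ge\|\cdot\|_{\mathcal F_0}$ on the range of $\Pi$, of degree at most $k$, with $\liminf\sqrt nR_{n,k}\ge\mathbb Eq(G)$.

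Let $G'$ be an independent centered Gaussian vector with covariance $\Pi-\sum_u\Pi e_u\otimes\Pi e_u\succeq0$. The vector $\xi=\sum_uY_u\Pi e_u+G'$ has the moments of $G$ up to degree $k$. Hence
$$\mathbb Eq(G)=\mathbb Eq(\xi)\ge\mathbb E\|\xi\|_{\mathcal F_0}\ge\mathbb E\Big\|\Pi\sum_uY_ue_u\Big\|_{\mathcal F_0}.$$
Refine the partition so that $\Pi f\to\bar f$ for each $f\in\mathcal F_0$, and then let $\mathcal F_0$ increase to $\mathcal F$. ∎

### A.3 Proof of Theorem 4

Write $\tau=\sup_\mu\operatorname{tr}\Sigma_\mu^{1/2}$. By (2), $\sqrt nR_{n,3}\le\sqrt nR_{n,2}\le\kappa$. It remains to prove that $\liminf\sqrt nR_{n,3}\ge\tau\ge\kappa$.

For the first inequality, draw $f\sim\mu$ and an independent uniform sign $s$. Put $\xi=s\,\Sigma_\mu^{-1/2}\bar f$, inverting $\Sigma_\mu$ on its range. In an orthonormal basis of that range, $\xi$ is symmetric with identity covariance, so it has Gaussian moments up to degree three. Also
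$$\mathbb E\|\xi\|_{\mathcal F}\ge\mathbb E\langle\Sigma_\mu^{-1/2}\bar f,\bar f\rangle=\operatorname{tr}\Sigma_\mu^{1/2},$$
and Corollary 3 applies.

For the second inequality, assume $\tau<\infty$ and enumerate the class. Work in the span of $\bar f_1,\dots,\bar f_J$. Choose a probability $\mu$ on these functions that maximizes $\operatorname{tr}A$, where $A=(\Sigma_\mu+J^{-4}I)^{1/2}$. Differentiating toward the point mass at $f_j$ gives
$$\langle\bar f_j,A^{-1}\bar f_j\rangle\le\operatorname{tr}(A^{-1}\Sigma_\mu)\le\operatorname{tr}A.$$
By Cauchy–Schwarz, $\bar f_j\otimes\bar f_j\preceq K_J:=(\operatorname{tr}A)A$ for all $j\le J$. Moreover, $\operatorname{tr}K_J\le(\tau+1/J)^2$. A weak limit of the $K_J$ dominates $\mathcal F$ and has trace at most $\tau^2$. ∎

## B Convergence Rate

### B.1 Proof of Lemma 5

Let $Z=\max_SnP_n(S)$. At least $(Z-k)_+^k$ ordered $k$-tuples of distinct indices have their sample points in a common member of $\mathcal S$. The expected number of such tuples is at most $n^k\pi(\mathcal S)$. This proves the first claim.

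For the second, draw $M=k2^J$ iid points. Call a $k$-set of indices *good* if it lies in a trace of $\mathcal S_{J+1}$ of size at most $3k$.

A fixed $k$-set is covered by some member of $\mathcal S_{J+1}$ with probability $\pi=\pi(\mathcal S_{J+1})$. On this event, choose the first covering member in a fixed enumeration. The expected number of other points in it is at most $k$. By Markov's inequality, the $k$-set is therefore good with probability at least $\pi/2$.

There are at most $(eM/v)^{2v}$ traces of symmetric differences. Counting good sets gives
$$\frac\pi2\binom Mk\le\left(\frac{eM}v\right)^{2v}\binom{3k}k.$$
The claim follows from $\binom Mk\ge2^{Jk}$, $\binom{3k}k\le8^k$ and $(ek/v)^{v/k}\le e$. ∎

### B.2 Proof of Theorem 1(a)

We may assume $n\ge k$. Set
$$\beta=1-2v/k,\qquad J_0=\lfloor\log_2(n/k)\rfloor,\qquad J=\lceil(J_0+1)/\beta\rceil,$$
and take $L^k$ norms in (4). Haussler's bound gives $|\mathcal N_j|^{1/k}\le C2^{j(1-\beta)/2}$.

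For $j\le J_0$ we have $2^{-j}\ge k/n$. By (3), the first sum contributes at most
$$C\sum_{j\ge0}2^{j(1-\beta)/2}\sqrt{k2^{-j}/n}\le\frac C\beta\sqrt{k/n}.$$

For $J_0<j\le J$, a union bound gives $\pi(\mathcal S_j)^{1/k}\le|\mathcal N_j|^{1/k}2^{1-j}\le C2^{-j/2}$. By Lemma 5, the second sum contributes at most
$$C2^{-J_0/2}+C2^{-J\beta}+(J+1)\frac kn\le\frac C\beta\sqrt{k/n}.$$
The last step uses $J+1\le C\beta^{-1}\log(2n/k)$. ∎

### B.3 Proof of Theorem 1(b)

We use Example 1. Constants in this subsection may depend on $v$.

**A Bessel family.** Let $\Psi(z)=\int w(s)\cos(sz)\,ds$, where $w$ is a smooth probability density with compact support in $(1,2)$. Then $\Psi$ is a Schwartz function, and $\Psi\ge1/2$ on $[-1/2,1/2]$. For a dyadic cube $u\subset[0,1)^v$ with side $h$ and lower corner $\theta_u$, set $\delta=2vh$ and
$$e_u(x,y)=c_0\,\delta^{-1/2}\,\Psi'\!\left(\frac{y-\ell_{\theta_u}(x)}\delta\right).$$

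**Lemma B.1.** *For a small constant $c_0>0$, the family $(e_u)$ over all dyadic cubes is Bessel. There is $c_1>0$ such that, for $\theta\in[0,1]^v$,*
$$\langle e_u,\bar1_{A_\theta}\rangle=c_1\sqrt h\,\big(s_u(\theta)+O(h)\big),$$
*where $s_u(\theta)\ge1/2$ if $\theta\in u$. The sum of $|s_u(\theta)|$ over any column of cubes that differ only in the coordinate $\theta_0$ is $O(1)$.*

*Proof.* It suffices to prove the Bessel bound for Lebesgue measure on $[0,1]^{v-1}\times\mathbb R$. The Fourier transform of $e_u$ in $y$ is supported on $1<\delta|\omega|<2$, so different side lengths give orthogonal functions.

For one side length, the transform of $\sum c_ue_u$ is
$$c_0\sqrt\delta\;\widehat{\Psi'}(\delta\omega)\,T(h\omega,h\omega x),\qquad T(z)=\sum_uc_ue^{-i\langle\theta_u/h,z\rangle}.$$
The frequencies of $T$ are distinct integer vectors. On the support, the map $(\omega,x)\mapsto(h\omega,h\omega x)$ is injective, takes values in $[-1,1]^v$, and has Jacobian at least $h(2v)^{1-v}$ in absolute value. The squared norm is therefore at most
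$$Cc_0^2\int_{[-\pi,\pi]^v}|T|^2=C'c_0^2\sum_uc_u^2.$$

Integrating $e_u$ in $y$ gives the stated formula, with
$$s_u(\theta)=\int_{[0,1]^{v-1}}\Psi\!\left(\frac{\ell_\theta(x)-\ell_{\theta_u}(x)}\delta\right)dx.$$
The boundary and centering terms evaluate $\Psi$ at arguments of size at least $1/\delta$, so they are $O(h)$. If $\theta\in u$, then $|\ell_\theta-\ell_{\theta_u}|\le\delta/2$, so $s_u(\theta)\ge1/2$. Along a column, the argument of $\Psi$ runs through a progression with step $1/(2v)$, which gives the last claim. ∎

**A vector with Gaussian moments.** Put $k=2v$, and let $g_0,\dots,g_k$ be the moments of the standard normal density $\varphi$. There is $\alpha\in(0,1)$ such that every sequence within $\alpha$ of $(g_0,\dots,g_k)$, coordinatewise, is the moment sequence of a measure with density between $0$ and $2\varphi$. To see this, add to $\varphi$ a polynomial of degree at most $k$ restricted to $[-1,1]$. The map from such polynomials to their moments of orders $0,\dots,k$ is a linear bijection.

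Fix a small dyadic $h_1\le\alpha$. Set $h_0=1$, and $h_j=h_{j-1}^k$ for $j\ge2$. Level $j$ consists of the cubes of side $h_j$. Put
$$b_j=(h_{j-1}/h_j)^v,\qquad M_j=\alpha h_j^{-1/2},$$
so that a cube of level $j-1$ has $b_j$ children. We have $h_j/h_{j-1}\le h_1$ and $b_j\ge h_j^{-(k-1)/2}$. Consequently $M_j^r/b_j\le\alpha$ for $0\le r<k$.

We can therefore define two probability laws.

- The law $\nu_j$ has moments $g_r$ for $r<k$, and $k$-th moment $g_k-\alpha^k$.
- The law $\nu_j'$ has an atom of mass $1/b_j$ at $M_j$. Its remaining part has density at most $2\varphi$, moments $g_r-M_j^r/b_j$ for $r<k$, and $k$-th moment $g_k-\alpha^k$.

Both laws have Gaussian moments below order $k$. The $k$-th moment of $\nu_j'$ is $g_k-\alpha^k+\alpha^kh_{j-1}^{-v}$.

Start with $u_0=[0,1)^v$ and proceed through levels $j=1,\dots,L$. Given the past, draw the variables $Y_u$ of level $j$ independently, from $\nu_j'$ if $u$ is a child of $u_{j-1}$ and from $\nu_j$ otherwise. Let $u_j$ be the child of $u_{j-1}$ with the largest value, breaking ties uniformly. By symmetry, $u_j$ is uniform on level $j$.

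The vector $Y$ has Gaussian moments up to degree $k$. For a monomial with all exponents below $k$, this follows by conditioning on one level at a time, starting with the last. The only other monomials are the powers $Y_u^k$. A cube of level $j$ is a child of $u_{j-1}$ with probability $h_{j-1}^v$, so $\mathbb EY_u^k=g_k$.

Multiplying $Y$ by one independent uniform sign also matches the moments of degree $k+1$. It does not change $\|\sum Y_ue_u\|_{\mathcal F}$.

**The deviation.** Let $t_j=\mathbb EY_{u_j}$. With probability at least $1-e^{-1}$, some child takes the value $M_j$. The negative part of each child has mean at most $1$. Hence $t_j\ge M_j/2-1\ge M_j/4$ if $h_1$ is small.

Condition on the path $(u_1,\dots,u_L)$. Later levels depend on level $j$ only through $u_j$. Given $u_{j-1}$, its children are exchangeable and centered. The conditional mean of $Y_u$ at level $j$ is therefore $t_j$ for $u=u_j$, it is $-t_j/(b_j-1)$ for the siblings of $u_j$, and it is zero for all other cubes.

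Take $\theta=\theta_{u_L}$, which lies in every $u_j$. The children of $u_{j-1}$ form columns of length $h_{j-1}/h_j\ge1/h_1$. By Lemma B.1, the average of $|s_u(\theta)|$ over the siblings of $u_j$ is $O(h_1)$. For $h_1$ small enough, independently of $L$,
$$\mathbb E\Big\|\sum_uY_ue_u\Big\|_{\mathcal F}\ge\mathbb E\sum_uY_u\langle e_u,\bar1_{A_\theta}\rangle\ge\sum_{j=1}^Lc_1t_j\sqrt{h_j}\left(\tfrac12-Ch_1\right)\ge\frac{c_1\alpha}{16}L.$$
Since $L$ is arbitrary, Corollary 3 gives $\sqrt nR_{n,2v+1}\to\infty$. ∎

### B.4 Proof of Theorem 6

The lower bounds need a finite-sample version of Corollary 3.

**Lemma B.2.** *Partition $\mathcal X$ into $m$ cells of equal probability. Let $0<\epsilon\le1/2$ and $n\ge10m/\epsilon^2$. Let $\xi$ be a random element of $L_0^2$, constant on cells, such that $|\xi|\le\sqrt n$ and $\mathbb E\,\xi\otimes\xi\preceq I$. Then*
$$\sqrt n\,R_{n,2}\ge(1-\epsilon)^3\,\mathbb E\|\xi\|_{\mathcal F}.$$

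*Proof.* Rounding $n$ up to a multiple of $m$ costs at most a factor $1-\epsilon$, so assume $m\mid n$. As in Appendix A.2, it suffices to construct a sample of cells. View $\xi$ as a vector in $\mathbb R^m$, so that $m^{-1}\mathbb E\xi\xi^\top\preceq I$. Let $\Pi$ be the projection onto vectors with sum zero. We mix two samples.

*First sample.* Take an independent uniform sign $s$ and put
$$y=\frac nm\left(1+\frac{(1-\epsilon)s\xi}{\sqrt n}\right).$$
Place $\lfloor y_a\rfloor$ points in cell $a$. Place the remaining points independently, with probabilities proportional to the fractional parts of $y$. The counts $N$ satisfy $\mathbb E[N\mid y]=y$ and $\operatorname{Cov}(N\mid y)\preceq I$.

Set $W=(mN-n)/\sqrt n$. Then $\mathbb EW=0$ and
$$\Gamma:=m^{-1}\mathbb EWW^\top\preceq\big((1-\epsilon)^2+m/n\big)I\preceq(1-\epsilon)I.$$
List the points in random order. Relative to the uniform law on pairs of cells, any two of them have joint density
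$$\frac{m^2\,\mathbb E[N_aN_b-1_{\{a=b\}}N_a]}{n(n-1)}=1-\frac m{n-1}(\Pi-\Gamma)_{ab}.\tag{5}$$
By Jensen's inequality, the expected deviation of this sample is at least $(1-\epsilon)\mathbb E\|\xi\|_{\mathcal F}/\sqrt n$.

*Second sample.* Let $B=I-\Gamma$, so that $\epsilon I\preceq B\preceq I$. Let $H$ have entries $\operatorname{arsinh}(\epsilon B_{ab})$. The operator norm is submultiplicative under entrywise products, so the power series gives
$$\|H-\epsilon B\|\le\arcsin\epsilon-\epsilon\le\epsilon^2.$$
Hence $H\succeq0$. Draw $Z\sim\mathcal N(0,H)$ and put $\zeta_a=e^{H_{aa}/2}\sin Z_a$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta_a\zeta_b=\sinh H_{ab}=\epsilon B_{ab}$.

Let $\eta=t\,\Pi\zeta$, where $t^2=(1-\epsilon)m/(\epsilon^2(n-1))\le1/9$. Since $|\eta_a|\le2e^{1/4}t\le1$, the function $1+\eta$ is a probability density. A conditionally iid sample from it has pair density
$$1+\frac{1-\epsilon}\epsilon\cdot\frac m{n-1}(\Pi-\Gamma)_{ab}.\tag{6}$$

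Use the first sample with probability $1-\epsilon$ and the second otherwise. By (5) and (6), the mixture is pairwise independent with the correct marginal. Its expected deviation is at least $(1-\epsilon)^2\mathbb E\|\xi\|_{\mathcal F}/\sqrt n$. ∎

**Orthants, upper bound.** An independently randomized probability integral transform makes every coordinate uniform and preserves pairwise independence. Restricting the corners to a grid of mesh $1/m$ then costs at most $d/m$.

Let $\omega_j=(2j-1)\pi/m$. For integers $1\le a\le m$ and $0\le b\le m$,
$$1_{\{a\le b\}}=\frac12+\frac1{2m}\sum_{j=1}^m\frac{\sin(\omega_j(b-a+\frac12))}{\sin(\omega_j/2)}.$$
This is immediate when $b-a\in\{-1,0\}$. The other cases follow by differencing, since $\sum_j\cos(r\omega_j)=0$ for $0<|r|<m$.

Each sine in the numerator is an inner product of two unit vectors, one depending on $a$ and the other on $b$. Therefore $1_{\{a\le b\}}=\langle w_b,\psi(a)\rangle$ with $\|w_b\|=1$ and
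$$\|\psi(a)\|=\frac12+\frac1{2m}\sum_{j=1}^m\frac1{\sin(\omega_j/2)}=\frac{\log m}\pi+O(1).$$
Take the $d$-fold tensor product, center it, and apply (2) with $m=\lceil\sqrt n\rceil$.

**Orthants, lower bound.** Fix $\epsilon\in(0,1/2]$. Set $L=\lfloor(\epsilon^2n/10)^{1/d}\rfloor$ and $M=\lfloor L^{1/(d+1)}\rfloor$. For $T$ uniform on $[0,1]^d$, let
$$\xi_0(x)=\prod_{i=1}^dD(x_i-T_i),\qquad D(z)=-2\sum_{j=1}^M\sin(2\pi jz).$$
The Fourier coefficients of $D$ have modulus at most one, so $\mathbb E\,\xi_0\otimes\xi_0\preceq I$ by Parseval's identity. Also $P\xi_0=0$, and $|\xi_0|\le(2M)^d\le\sqrt n$ for large $n$. Direct integration gives
$$\mathbb E\langle\xi_0,1_{[0,T]}\rangle=\Big(\sum_{j=1}^M\frac1{\pi j}\Big)^d.$$
Let $\xi$ be the average of $\xi_0$ over a grid of $L^d$ cubes. Averaging preserves the bounds on $\xi_0$, and $|\xi-\xi_0|\le C_dM^{d+1}/L\le C_d$. Apply Lemma B.2, use $\log M\sim(\log n)/(d(d+1))$, and let $\epsilon\to0$.

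**Halfspaces, upper bound.** By monotone convergence it suffices to treat finite subclasses. Replacing each sample point by a representative of its atom, we may then assume that $P$ has finite support. On that support, every halfspace agrees with $A_\theta$ or its complement for an open set of parameters $\theta\in\mathbb R^d$.

Associate with each support point $(x,y)$ the hyperplane $\{\theta:\ell_\theta(x)=y\}$, weighted by its probability. In the interior of a cell of a cutting, the membership of a point can change only if its hyperplane meets that interior. Hence the halfspaces are covered by $C_d2^{jd}$ brackets of indicators $[l,u]$ with $P(u-l)\le2^{-j}$. Discard brackets containing no halfspace, and use the single bracket $[0,1]$ at level zero.

Give each bracket of level $j\ge1$ a parent of level $j-1$ that shares a halfspace with it. Their upper ends satisfy $P(u-u')^2\le3\cdot2^{-j}$. The centered differences $u-u'$ of level $j$ thus form a feature map with trace at most $C_d2^{j(d-1)}$. The traces of halfspaces are closed under complements, so it suffices to bound upper deviations. Applying (2) at each level gives
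$$R_{n,2}\le2^{-J}+\frac{C_d}{\sqrt n}\sum_{j=1}^J2^{j(d-1)/2}.$$
Choose $2^J\asymp n^{1/(d+1)}$.

**Halfspaces, lower bound.** By affine invariance we may use the box of Example 1, with $v=d$. By monotonicity we may assume $n$ is large. Let $u$ be a uniformly random dyadic cube of side $h$, and put $\xi_0=h^{-d/2}e_u$.

Lemma B.1 gives $\mathbb E\,\xi_0\otimes\xi_0\preceq I$ and $\|\xi_0\|_{\mathcal F}\ge ch^{(1-d)/2}$. Both $\|\xi_0\|_\infty$ and $\|\nabla\xi_0\|_{L^1}$ are at most $Ch^{-(d+1)/2}$. Choose $h\asymp n^{-1/(d+1)}$ so that $|\xi_0|\le\sqrt n/2$. Then $\|\xi_0\|_{\mathcal F}\ge c'h\sqrt n$.

Average $\xi_0$ over a grid of $L^d$ congruent boxes, with $L=\lfloor(n/40)^{1/d}\rfloor$, and center the result. By the $L^1$ Poincaré inequality on each box, this changes $\|\xi_0\|_{\mathcal F}$ by at most $C\sqrt n/L=o(h\sqrt n)$. Lemma B.2 with $\epsilon=1/2$ gives $R_{n,2}\ge c_dh$. ∎

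### B.5 Proof of Theorem 7

**Upper bound.** For admissible $(\phi,K)$, we have $P\phi\ge0$ and
$$\|P_n-P\|_{\mathcal F}\le P_n\phi+\|P_n\psi\|.$$
The correlation assumption, applied to each coordinate of $\psi$, gives $\mathbb E\|P_n\psi\|^2\le2\operatorname{tr}K/n$.

**Lower bound.** First suppose that $\mathcal X$ and $\mathcal F$ are finite and that $P$ has full support. Let $D$ be the maximum of $\mathbb E\|p\|_{\mathcal F}$ over random probability densities $p$ satisfying
$$\mathbb Ep=1,\qquad\mathbb E\,(p-1)\otimes(p-1)\preceq I/n.$$
A conditionally iid sample from $p$ has marginal $P$ and maximal correlations at most $1/n$. By Jensen's inequality, $D\le\overline R_n$.

The laws of $p$ form a compact convex set. Introduce multipliers $\phi$ and $K\succeq0$ for the two constraints and apply the minimax theorem. After adding a constant to $\phi$, we obtain for each $\epsilon>0$
$$\|p\|_{\mathcal F}\le\langle p,\phi\rangle+\|P(p\psi)\|^2\ \text{ for all densities }p,\qquad P\phi+\frac{\operatorname{tr}K}n\le D+\epsilon.$$

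Fix $g=\pm\bar f$. Let $p_*$ minimize the nonnegative convex function $\langle p,\phi-g\rangle+\|P(p\psi)\|^2$, and put $w=P(p_*\psi)$. Differentiating toward the density concentrated at $x$ gives
$$\phi(x)-g(x)+2\langle w,\psi(x)\rangle\ge\langle p_*,\phi-g\rangle+2\|w\|^2\ge\|w\|^2.$$
Integrating against $P$ yields $\|w\|^2\le P\phi$. Thus $(\phi,\,4(P\phi)K)$ is admissible, and its cost is
$$P\phi+2\sqrt{P\phi\cdot\operatorname{tr}K/n}\le2(D+\epsilon).$$

In general, assume $\overline R_n<\infty$ and enumerate the functions $\pm\bar f$ as $g_1,g_2,\dots$. Choose a finite partition whose cell averages approximate $g_1,\dots,g_J$ with total $L^1$ error at most $1/J$. Apply the finite case and add the absolute errors to $\phi$. This gives $\phi_J$, $K_J$ and $r_{j,J}\in\mathcal B_{K_J}$ with
$$g_j\le\phi_J+r_{j,J}\quad(j\le J),\qquad P\phi_J+\sqrt{\operatorname{tr}K_J/n}\le2\overline R_n+2/J.$$
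Along a subsequence, $K_J\to K$ and each $r_{j,J}\to r_j\in\mathcal B_K$ weakly. Continuous convex functionals are weakly lower semicontinuous, so for every $i$,
$$P\max_{j\le i}(g_j-r_j)\le\liminf_JP\phi_J.$$
By monotone convergence, $\phi=\sup_j(g_j-r_j)$ obeys the same bound. Hence $B_n\le2\overline R_n$.

**Bracketing.** Truncation and the variance bound show that $\mathbb E|(P_n-P)u|\to0$ for each integrable $u$, uniformly over the allowed samples. Applying this to the endpoints of finitely many brackets proves sufficiency.

Conversely, if $\overline R_n\to0$, there is an admissible pair $(\phi,K)$ with $P\phi\le\epsilon$. Split $\psi=(\psi',\psi'')$ so that $\psi'$ is finite-dimensional and $P\|\psi''\|\le\epsilon$. Choose a finite $\delta$-net $(w_i)$ of the corresponding unit ball, with $\delta P\|\psi'\|\le\epsilon$. Every $\pm\bar f$ lies below one of the functions
$$u_i=\phi+\langle w_i,\psi'\rangle+\delta\|\psi'\|+\|\psi''\|,$$
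and $Pu_i\le3\epsilon$. The brackets $[-u_{i'},u_i]$ therefore cover the centered class and have width at most $6\epsilon$. ∎
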